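# Changes-in-Changes without Stable Composition or a Baseline: Identification from Group Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changes-in-changes (CIC) requires the distribution of unobservables to stay fixed over time. We show that the group heterogeneity introduced by Chen and Feng (2026) can take the place of this requirement. Let two populations differ by an unknown monotone transformation of the outcome, and also by arbitrary support-preserving changes in the distributions of an individual and a group unobservable. The group unobservable has compact connected support, but may have any dimension and need not enter monotonically. The transformation is then identified up to at most one number, and is point identified if the individual unobservable is bounded on one side. Hence CIC tolerates controls whose composition drifts, and a treatment that acts through a common monotone map is identified without pre-treatment data. Under smoothness conditions the problem is Lipschitz stable. With a scalar group unobservable and large groups, a matching estimator converges faster than the square root of the number of groups.

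**Keywords:** Changes-in-changes, compositional change, selection on unobservables, group heterogeneity.

**JEL Codes:** C14, C21, C23

## 1 Introduction

Two populations can have different outcomes because outcomes are produced differently, or because the populations consist of different people. With one unobservable, these explanations cannot be told apart: any monotone change in the production function is mimicked by a change in the distribution of its argument. The CIC method of Athey and Imbens (2006) settles the matter by holding that distribution fixed over time. Chen and Feng (2026) add a second unobservable, shared within groups, and hold its distribution fixed as well. For them, group heterogeneity is a further confounder to be matched on.

In this paper, we ask whether group heterogeneity can itself separate a change in production from a change in composition. It can. A change in production acts on the *values* of every within-group quantile function. A change in the mix of individuals acts on their *argument*. A change in the mix of groups alters only how often each function is seen. We show that a compact connected family of quantile functions is too rigid for the first two operations to offset each other, apart from at most one degree of freedom. This needs no smoothness, additivity or genericity, and the group unobservable may be infinite dimensional.

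To our knowledge, the question has not been raised before. Torous, Gunsilius and Rigollet (2024) allow multivariate unobservables in CIC, but with a stable distribution and multivariate outcomes. Ishimaru (2026) allows them by using panel data. Sant'Anna and Xu (2023) let the distribution of observed covariates change, and Ghanem et al. (2024) correct for attrition under stability within response types. Without a baseline, group-level treatments are usually identified by instruments (Chetverikov, Larsen and Palmer, 2016) or by selection on observables (Ye et al., 2022). The closest mathematical results come from measurement theory, and we discuss them in Section 2.3.

### 1.1 The Model

There are two populations of groups, which we call cells 0 and 1. Individual $i$ in group $g$ has a scalar unobservable $U_{ig}$, and the group has an unobservable $V_g$. Outcomes satisfy

$$
Y_{ig}=h(U_{ig},V_g)\ \text{ in cell }0,\qquad Y_{ig}=m\big(h(U_{ig},V_g)\big)\ \text{ in cell }1. \tag{1.1}
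$$

The functions $h$ and $m$ are unknown, and the distributions of both unobservables may differ between the cells. For example, $Y$ is a test score, $U$ is ability, and $V$ lists everything that matters about a school.

Following Chen and Feng (2026), let $Y_g(\tau_U)$ be the $\tau_U$-quantile of the outcome within group $g$. Let $Y_{It}(\tau_U,\tau_V)$ be its $\tau_V$-quantile across treated groups in period $t$. The target is the untreated counterpart $Y^N_{I1}(\tau_U,\tau_V)$. Knowing $m$ delivers it in two designs.

*Design A (drifting controls).* The cells are the control groups in periods 0 and 1. Equation (1.1) is then the index model of Chen and Feng's Theorem 1(iii), and $m$ is the effect of time. If the treated groups have a stable composition, supported within that of the controls, then
$$Y^N_{I1}(\tau_U,\tau_V)=m\big(Y_{I0}(\tau_U,\tau_V)\big).$$
The treatment effect is unrestricted.

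*Design B (no baseline).* The cells are the control and treated groups after treatment, and potential outcomes satisfy $Y^I=m(Y^N)$. Then
$$Y^N_{I1}(\tau_U,\tau_V)=m^{-1}\big(Y_{I1}(\tau_U,\tau_V)\big).$$
Here the effect may vary with the untreated outcome, but not otherwise with the group. Both schools and students may select into treatment on unobservables.

Section 2 identifies $m$ under equal supports, Section 3 treats nested supports, and Section 4 covers estimation. Proofs are in the Appendix.

## 2 Changes-in-Changes with Changing Composition

Let $\mathcal U\subseteq\mathbb R$ be a closed interval, possibly unbounded. Let $\mathcal V$ be a compact connected metric space, and write $J=h(\mathcal U\times\mathcal V)$.

**Assumption 2.1.** The function $h$ is continuous and strictly increasing in $u$, with $|h(u,v)|\to\infty$ if $|u|\to\infty$. The function $m$ is continuous and strictly increasing on $J$.

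**Assumption 2.2.** Within each cell, the $U_{ig}$ are i.i.d., the $V_g$ are i.i.d., and the two collections are independent.

**Assumption 2.3.** In both cells, $U_{ig}$ has a continuous CDF and support $\mathcal U$, and $V_g$ has support $\mathcal V$.

**Assumption 2.4.** There is no $u\in\mathcal U$ at which $h(u,\cdot)$ is constant.

Assumption 2.1 does not rank groups, so one school may be better for weak students and another for strong ones. Scores with a floor and ceiling common to all schools are covered, with $\mathcal U=\mathbb R$, after a logit transformation.

The independence in Assumption 2.2 is that of Chen and Feng. It is preserved when schools enter a cell with a probability that depends on $V$ and students with a probability that depends on $U$. It excludes selection on the match between the two.

Assumption 2.3 holds if those probabilities are positive, and it is the only link between the distributions in the two cells. Assumption 2.4 says that schools matter at every level of ability. It follows from Chen and Feng's monotonicity in $v$ whenever $V$ is not constant.

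Let $\mathcal Q_k$ be the support of the random function $Y_g(\cdot)$ in cell $k$, under locally uniform convergence on $(0,1)$. This set is identified from many large groups. It consists of the functions $h(Q_{U_0}(\cdot),v)$ in cell 0 and $m(h(Q_{U_1}(\cdot),v))$ in cell 1, where $Q_{U_k}$ is the quantile function of $U$ in cell $k$. Hence

$$
\mathcal Q_1=m\circ\mathcal Q_0\circ\phi,\qquad\text{where }\phi=F_{U_0}\circ Q_{U_1}. \tag{2.1}
$$

A *solution* is any pair $(\tilde m,\tilde\phi)$ with $\mathcal Q_1=\tilde m\circ\mathcal Q_0\circ\tilde\phi$, where $\tilde m$ is continuous and strictly increasing on $J$ and $\tilde\phi$ is an increasing homeomorphism of $(0,1)$. Equation (2.1) is an equality of sets. We are not told which school in one cell corresponds to which school in the other.

**Theorem 1.** *Under Assumptions 2.1–2.4, the identified set for $(m,\phi)$ is the set of solutions, and the following statements hold.*

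*(i) If two solutions have the same value of $m$ at one outcome, or the same value of $\phi$ at one rank, they coincide.*

*(ii) If $\mathcal U\ne\mathbb R$, then $m$ and $\phi$ are point identified.*

*(iii) If $\mathcal U=\mathbb R$, point identification fails if and only if there are increasing homeomorphisms $A,B$ of $\mathbb R$ such that*
$$B(h(u,v))=A(u)+w(A(u),v),$$
*where $w$ is bounded and a unit shift of the argument maps the set $\{w(\cdot,v):v\in\mathcal V\}$ onto itself.*

*(iv) If $\mathcal U=\mathbb R$ and $h(u,v)=\mu(v)+\sigma(v)u$, then $m$ is point identified if and only if $\sigma$ is not constant.*

Without group heterogeneity, every increasing map between the two outcome supports is consistent with the data. Part (i) reduces this unknown function to at most one unknown number. For instance, it suffices to know that median ability is the same in the two cells. Part (ii) needs no such knowledge, and it holds for every admissible production function, additive ones included.

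Parts (iii) and (iv) describe when the remaining number is lost. The leading case is $h=u+v$ with unbounded $u$, where higher ability and a constant treatment effect look alike. In the location-scale model, any variation in dispersion across schools removes this ambiguity. The researcher need not know that $h$ has this form.

For intuition, suppose that a relabeling of ability and a relabeling of scores together left the family of schools unchanged. They could then be applied repeatedly. If either had a fixed point without being the identity, repetition would produce schools whose curves are arbitrarily flat or steep. A compact family contains no such sequence.

**Remark 1 (a formula).** Suppose $\mathcal U$ has a lower endpoint $\underline u$, at which both densities of $U$ are continuous and positive. Suppose also that $h_u$ and $m'$ are continuous and positive. Among groups of cell $k$ whose lowest outcome is $y$, let $f_k(y)$ be the smallest within-group density at $y$. A change of variables gives
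$$f_1(m(y))\,m'(y)=f_0(y)\,f_{U_1}(\underline u)/f_{U_0}(\underline u).$$
Composition enters only through a constant. Normalize $f_k$ to integrate to one, and call its CDF $\Pi_k$. Then $m=\Pi_1^{-1}\circ\Pi_0$ on $h(\underline u,\mathcal V)$, a quantile-quantile formula that composition does not affect.

To extend it, let $\Delta_k$ send the lower envelope of $\mathcal Q_k$ to the upper envelope at the same rank. The relation $m\circ\Delta_0=\Delta_1\circ m$ then reaches any point of $J$ in finitely many steps.

**Remark 2 (the conditions on $\mathcal V$).** Let $h=u+v$. If $\mathcal U=[0,1]$ and $\mathcal V=\{0,1/2\}$, then $m(y)=y+\sin(4\pi y)/20$ cannot be distinguished from the identity. If $\mathcal U=\mathcal V=[0,\infty)$, neither can $m(y)=2y$. So neither connectedness nor compactness can be dropped.

### 2.1 Testable Implications

Given that cell 0 satisfies the assumptions, the model holds if and only if (2.1) has a solution. This is restrictive, since two functions of one variable must align two continua of curves.

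When the solution is unique, the usual stability assumption becomes testable with two periods. The distribution of $U$ is stable if and only if $\phi$ is the identity. The distribution of school types $h(\cdot,V)$ is stable if and only if $m^{-1}\circ Y_g\circ\phi^{-1}$ in cell 1 has the same law as $Y_g$ in cell 0.

### 2.2 Comparison with Chen and Feng (2026)

| | Their Theorem 1(iii) | Design A | Design B |
|---|---|---|---|
| Group unobservable | Scalar, monotone | Any dimension | Any dimension |
| Pre-treatment data | Needed | Needed | Not needed |
| Control composition | Stable | May drift | May drift |
| Treated composition | Stable | Stable | May drift |
| Effect of time | Monotone map | Monotone map | Unrestricted |
| Effect of treatment | Unrestricted | Unrestricted | Monotone map |

Both designs require the support conditions above and Assumption 2.4.

Design B also applies in Chen and Feng's synthetic control setting, with post-treatment periods in the role of groups. Cell 0 is a single donor and cell 1 is the treated unit. Our assumptions, which include monotonicity in $u$, then replace the weights, the isometry condition and the pre-treatment sample.

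### 2.3 Comparison with Measurement Theory and Web Geometry

When $V$ is scalar and enters monotonically, $h$ is a conjoint structure, or a planar three-web (Blaschke and Bol, 1938). Additive structures determine their scales up to affine maps (Krantz et al., 1971). Cohen and Narens (1979) and Luce and Cohen (1983) study symmetries of nonadditive structures, including conditions under which a symmetry with a fixed point is trivial. The scalar case of our Lemma A.1 is close to that work, which orders both factors. Our argument needs no order on $\mathcal V$ and lets the curves cross.

The "standard sequences" in Lemma A.2 are borrowed from the same literature. Iteration of monotone maps is used for identification, with instruments, by D'Haultfœuille and Février (2015) and Torgovitsky (2015).

## 3 Nested Supports

Equal supports can be relaxed in the scalar model. In this section, $h$ is continuous and strictly increasing in two scalar arguments. In cell $k$, $U$ and $V$ are independent with continuous CDFs, and their joint support is a compact rectangle $R_k$. As in Chen and Feng, we require only $R_1\subseteq R_0$. The object of interest is $m^{-1}$ on the outcome support of cell 1.

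The obstacle to identification is a generalized Euler equation,

$$
\xi(u)\,h_u(u,v)+\eta(v)\,h_v(u,v)=\theta(h(u,v)). \tag{3.1}
$$

We call $h$ *scalable* on a rectangle containing $R_1$ if (3.1) holds there for continuous $\xi,\eta,\theta$, with $\theta$ not identically zero on $h(R_1)$.

Where the three functions are nonzero, measure inputs and output by $x=\exp\int du/\xi$, $z=\exp\int dv/\eta$ and $q=\exp\int dy/\theta$. Then (3.1) reads $xq_x+zq_z=q$. Scalability thus means constant returns to scale in some monotone, possibly decreasing, units.

**Theorem 2.** *Suppose that the true $h$ is $C^2$ on $R_0$, with $h_u,h_v>0$.*

*(i) If $h$ is not scalable on $R_1$, the identified set for $m^{-1}$ is finite.*

*(ii) If $R_1$ lies in the interior of $R_0$ and $h$ is scalable on $R_0$, the identified set contains a continuum.*

*(iii) If $R_1$ lies in the interior of $R_0$ and $h$ is real analytic, the identified set is finite if and only if $h$ is not scalable on $R_1$.*

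Away from constant returns, therefore, local identification does not rest on matching the edges of the supports. An example is $h=e^v+uv$ with $u,v>0$. Theorem 2 parallels Sato's (1980) analysis of when technical change can be distinguished from scale effects. For smooth webs, the solutions of (3.1) are the infinitesimal symmetries studied by Cartan (1908).

## 4 Implementation

We return to Section 2 and take $\mathcal U$ compact, so that quantile functions are continuous on $[0,1]$. Write $\|\cdot\|$ for the supremum norm and $d_H$ for the induced Hausdorff distance between sets of functions. Let $\mathcal M_L$ be the set of functions on $\mathbb R$ whose difference quotients lie in $[1/L,L]$.

### 4.1 Stability

The formula in Remark 1 involves densities at a boundary, which suggests an ill-posed problem. In fact, no derivative needs to be estimated.

**Assumption 4.1.** For some $K$, we have $1/K\le h_u\le K$, the derivative $h_u$ is $K$-Lipschitz in $u$, and
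$$\|h_u(\cdot,v)-h_u(\cdot,v')\|\le K\,\|h(\cdot,v)-h(\cdot,v')\|\quad\text{for all }v,v'.$$

The displayed inequality holds in the scalar model when $h$ is $C^2$ and $h_v>0$. It also holds in any factor model, in which the functions $h(\cdot,v)$ lie in a finite-dimensional space of smooth functions.

**Theorem 3.** *Let $\mathcal U$ be compact, let Assumptions 2.1, 2.4 and 4.1 hold, and write $\mathcal C=\{h(\cdot,v):v\in\mathcal V\}$. For each $L$ there is a $C$ such that*
$$\|\alpha-\mathrm{id}\|_{\mathcal U}+\|\gamma-\mathrm{id}\|_J\le C\,d_H(\gamma\circ\mathcal C,\ \mathcal C\circ\alpha)$$
*for every $\gamma\in\mathcal M_L$ and every increasing homeomorphism $\alpha$ of $\mathcal U$.*

### 4.2 Estimation

Suppose each cell has $G$ groups of $n$ individuals, and let $\hat{\mathcal Q}_k$ be the set of their sample quantile functions. Choose $(\hat m,\hat\phi)$ to minimize, up to a tolerance of $1/(nG)$,
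$$d_H\big(\hat{\mathcal Q}_1,\ M\circ\hat{\mathcal Q}_0\circ\varphi\big)$$
over $M\in\mathcal M_L$ and increasing homeomorphisms $\varphi$ of $[0,1]$. Put $\ell=\log(nG)$ and $\rho=\max_k d_H(\hat{\mathcal Q}_k,\mathcal Q_k)$.

In the scalar model, similar groups can be pooled first. Order the groups of a cell by their sample minima, and cut the list into blocks of between $S$ and $2S$ groups, where $S=\lceil G(\ell/(nG))^{1/3}\rceil$. The *pooled estimator* takes $\hat{\mathcal Q}_k$ to be the sample quantile functions of the blocks.

**Theorem 4.** *Let Assumptions 2.1–2.4 hold, with $\mathcal U$ compact and $m$ the restriction of a function in $\mathcal M_L$. Let $n,G\to\infty$ with $\ell/n\to0$ and $\ell/G\to0$.*

*(i) The unpooled estimator satisfies $\|\hat m-m\|_J\to_p0$.*

*(ii) Under Assumption 4.1, for any first-stage sets $\hat{\mathcal Q}_k$,*
$$\|\hat m-m\|_J\le C\big(\rho+1/(nG)\big),$$
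*where $C$ depends only on $h$ and $L$. Suppose also that, in both cells, $U$ has a density bounded away from zero and $\Pr(\|h(\cdot,V)-c\|\le r)\ge c_0r^p$ for some $c_0,p>0$, all $c\in\mathcal C$ and all $r\le1$. Then, without pooling,*
$$\rho=O_p\big(\sqrt{\ell/n}+(\ell/G)^{1/p}\big).$$

*(iii) Suppose that $\mathcal V$ is an interval, $h$ is $C^2$ with $h_u,h_v>0$, and $U$ and $V$ have densities bounded away from zero in both cells. Then the pooled estimator satisfies*
$$\|\hat m-m\|_J=O_p\Big(\Big(\frac{\ell}{nG}\Big)^{1/3}+\frac{\ell}{n}+\frac{\ell}{G}\Big).$$

The rate in (iii) is $o_p(G^{-1/2})$ when $\ell\sqrt G/n\to0$ and $\ell/\sqrt G\to0$. Means, quantiles and quantiles of quantiles of the imputed outcomes are then first-order equivalent to those computed with the true $m$. The usual $G^{-1/2}$ error comes from drawing an unrepresentative sample of groups. That is a change in composition, which the criterion ignores.

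The first bound in (ii) also measures sensitivity. In Design B, suppose only that $|Y^I-m(Y^N)|\le\varepsilon$, with effects otherwise arbitrary. Every sample quantile moves by at most $\varepsilon$, so the bound rises by at most $C\varepsilon$, however strong the selection.

We do not claim that these rates are minimax. We also do not derive a limit distribution for $\hat m$, or an efficient algorithm for the nonconvex criterion.

## Appendix

Let $\underline h(u)$ and $\bar h(u)$ be the minimum and maximum of $h(u,\cdot)$. Since $\mathcal V$ is compact, both are continuous and strictly increasing, and both diverge at any infinite end of $\mathcal U$. By connectedness and Assumption 2.4,
$$J_u:=h(u,\mathcal V)=[\underline h(u),\bar h(u)]$$
has positive length. It follows that $J$ is a closed interval, equal to the outcome support of cell 0. Its interior is the union of the open intervals $h(\operatorname{int}\mathcal U,v)$.

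Write $\mathcal C=\{h(\cdot,v):v\in\mathcal V\}$. A *symmetry* is a pair of increasing homeomorphisms, $\alpha$ of $\mathcal U$ and $\gamma$ of $J$, with $\gamma\circ\mathcal C=\mathcal C\circ\alpha$.

We use one elementary fact about increasing homeomorphisms of an interval. On each component of the set of non-fixed points, all orbits tend to one end under forward iteration and to the other end under backward iteration. The constant $C$ may change from line to line.

**Lemma A.1.** *If $(\alpha,\gamma)$ is a symmetry and either map has a fixed point, then both are the identity.*

*Proof.* We have $\gamma(J_u)=J_{\alpha(u)}$. If $\gamma(y)=y$, then $\alpha$ maps the nonempty compact interval $\{u:y\in J_u\}$ onto itself and fixes its endpoints. So in either case $\alpha$ has a fixed point. Let $a$ be any such point. For $c\in\mathcal C$ and $j\in\mathbb Z$, put $c_j=\gamma^j\circ c\circ\alpha^{-j}\in\mathcal C$.

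*Step 1: $\gamma$ is the identity on $J_a$.* Since $\gamma(J_a)=J_a$, the endpoints of $J_a$ are fixed. Suppose that $c(a)$ is not fixed for some $c\in\mathcal C$. It then lies in a bounded component of the non-fixed set of $\gamma$. Choose $x\ne a$ with $c(x)$ in the same component. Then
$$c_j(\alpha^j(x))-c_j(a)=\gamma^j(c(x))-\gamma^j(c(a))\to0$$
both as $j\to\infty$ and as $j\to-\infty$.

The sequence $\alpha^j(x)$ is monotone and stays on one side of $a$. So $x$ lies weakly between $a$ and $\alpha^j(x)$, either for all $j\ge0$ or for all $j\le0$. For those $j$, the left side has absolute value at least $\min_v|h(x,v)-h(a,v)|>0$, a contradiction.

*Step 2: $\alpha$ is the identity near $a$.* Choose $c$ with $c(a)$ interior to $J_a$, and a relatively open neighborhood $O$ of $a$ with $c(O)\subset J_a$. By Step 1,
$$c_j(\alpha^j(x))=c(x)\quad\text{for all }x\in O,\ j\in\mathbb Z.$$
Suppose that $x\in O$ is not fixed, and choose $x'\ne x$ in $O$ in the same component of the non-fixed set of $\alpha$. This component has an endpoint $z$ weakly between $a$ and $x$. In one direction of iteration, both $\alpha^j(x)$ and $\alpha^j(x')$ tend to $z$. Equicontinuity of $\mathcal C$ at $z$ gives $c(x)=c(x')$, contradicting strict monotonicity.

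The fixed set of $\alpha$ is thus nonempty, open and closed, so it equals $\mathcal U$. Step 1 then gives $\gamma=\mathrm{id}$. ∎

**Proof of Theorem 1.** Every structure that satisfies the assumptions and generates the data gives a solution.

Conversely, let $(\tilde m,\tilde\phi)$ be a solution. Label each group by its curve $c\in\mathcal C$, and give $U$ the quantile function $Q_{U_0}\circ\tilde\phi$ in cell 1. The map $c\mapsto\tilde m\circ c\circ Q_{U_0}\circ\tilde\phi$ is a homeomorphism of $\mathcal C$ onto $\mathcal Q_1$. Pulling back the observed law of $Y_g(\cdot)$ gives a full-support law on $\mathcal C$. This structure satisfies the assumptions and reproduces the data.

Two solutions $(m_1,\phi_1)$ and $(m_2,\phi_2)$ send $\operatorname{int}J$ onto the same set, namely the union of the ranges of the curves in $\mathcal Q_1$. Hence
$$\gamma=m_2^{-1}\circ m_1,\qquad\alpha=Q_{U_0}\circ\phi_2\circ\phi_1^{-1}\circ F_{U_0},$$
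extended continuously to any endpoints, form a symmetry. The same formulas turn a solution and a symmetry into another solution.

*Parts (i) and (ii).* These follow from Lemma A.1, since $\alpha$ fixes any endpoint of $\mathcal U$.

*Part (iii).* A nontrivial symmetry has no fixed points. After inverting it if necessary, $\alpha(u)>u$ for all $u$. Define $A$ to map $[0,\alpha(0)]$ linearly onto $[0,1]$, and extend it to $\mathbb R$ by $A\circ\alpha=A+1$. Since $\gamma\circ\bar h=\bar h\circ\alpha$, the map $B=A\circ\bar h^{-1}$ satisfies $B\circ\gamma=B+1$.

Define $w$ by the equation in (iii). The bijection $c\mapsto\gamma\circ c\circ\alpha^{-1}$ sends $w(\cdot,v)$ to $w(\cdot-1,v)$, which gives the shift invariance. As $w$ is bounded on $[0,1]\times\mathcal V$, it is bounded everywhere. Conversely, given the representation, $\alpha=A^{-1}(A+1)$ and $\gamma=B^{-1}(B+1)$ form a nontrivial symmetry.

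*Part (iv).* If $\sigma$ is constant, part (iii) applies. Otherwise, let $H$ be the group generated by the affine maps $\tilde c\circ c^{-1}$ with $c,\tilde c\in\mathcal C$. It contains a map of slope different from one, with a fixed point $y_0$. Some element of $H$ moves $y_0$, for otherwise $c^{-1}(y_0)$ would be the same for all $c$, violating Assumption 2.4. The commutator of these two elements is a nonzero translation. Conjugating it by powers of the first gives arbitrarily small translations. So the translations in $H$ form a dense subgroup $D$ of $\mathbb R$.

Let $(\alpha,\gamma)$ be a nontrivial symmetry. Conjugation by $\gamma$ permutes the generators of $H$. It therefore preserves the elements without fixed points, which are the nonzero translations. Thus $\gamma(y+t)-\gamma(y)$ is constant in $y$ for all $t\in D$, and by continuity $\gamma$ is affine. So is $\alpha=c_1^{-1}\circ\gamma\circ c$, with $c_j$ as in Lemma A.1.

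Neither map has a fixed point, so $\gamma(y)=y+s$ and $\alpha(u)=u+t$ with $t\neq0$. For $c=h(\cdot,v)$, the curve $c_j$ has intercept $\mu(v)+j(s-\sigma(v)t)$. Compactness forces $\sigma(v)=s/t$ for every $v$, a contradiction. ∎

**Lemma A.2.** *Let $\mathcal U$ be compact, let Assumptions 2.1 and 2.4 hold, and let $1/K\le h_u\le K$. Suppose that $|\xi|,|\theta|\le1$ and*
$$|\theta(h(u,v))-b(u,v)\xi(u)-e(u,v)|\le r\quad\text{for all }(u,v),$$
*where $1/K\le b\le K$, and $b$ and $e$ are $K$-Lipschitz in $u$. Then, with $C$ depending only on $h$ and $K$,*
$$|\xi(u)-\xi(u')|\le C(|u-u'|+r),\qquad|\theta(y)-\theta(y')|\le C(|y-y'|+r).$$
*In particular, any sequence of such pairs with $r\to0$ has a subsequence converging uniformly to Lipschitz limits.*

*Proof.* Fix $u<u'$ and put $\delta=u'-u$. Uniformly in $v$,
$$
\theta(h(u',v))-\theta(h(u,v))=b(u,v)\{\xi(u')-\xi(u)\}+O(\delta+r). \tag{A.1}
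$$
Set $y_0=\underline h(u)$. As long as $y_i\in J_u$, choose $v_i$ with $h(u,v_i)=y_i$ and set $y_{i+1}=h(u',v_i)$. Each step has length between $\delta/K$ and $K\delta$. So the construction stops after $N\ge\kappa/(K\delta)$ steps, where $\kappa=\min_u|J_u|>0$.

Summing (A.1) over $v_0,\dots,v_{N-1}$, the left side telescopes, and we obtain
$$(N/K)\,|\xi(u')-\xi(u)|\le2+CN(\delta+r).$$
This is the bound for $\xi$.

Equation (A.1) now gives the bound for $\theta$ on each interval $h(\mathcal U,v)$. The interiors of these intervals relative to $J$ cover $J$, so finitely many do, and the bound extends to $J$. The last claim is the Arzelà–Ascoli argument. ∎

The next lemma is a version of the automatic smoothness of web equivalences (Dufour and Jean, 1985).

**Lemma A.3.** *Suppose $\gamma(h(u,v))=k(\alpha(u),\beta(v))$ on $R_1$, where $h,k$ are $C^1$ with partial derivatives in $[1/K,K]$, and $\alpha,\beta,\gamma$ are continuous and strictly increasing. Then $\alpha,\beta,\gamma$ are $C^1$. All values of their derivatives are positive and lie within a factor $C(K)$ of one another.*

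*Proof.* By Lebesgue's theorem, $\alpha$ is differentiable at a dense set of interior points $u_0$. At such a point, $\gamma$ is differentiable at $h(u_0,v)$ for every $v$. Its derivative there is $k_u(\alpha(u_0),\beta(v))\alpha'(u_0)/h_u(u_0,v)$, which is continuous in $v$. The open intervals swept out in this way cover the interior of $h(R_1)$, so $\gamma$ is $C^1$ on that interior.

Fixing an interior $v$ and solving for $\alpha$ shows that $\alpha$ is $C^1$ up to its endpoints. The same holds for $\beta$, and then for $\gamma$ by moving along the diagonal of $R_1$. Finally,
$$
\gamma'(h)\,h_u=k_u(\alpha,\beta)\,\alpha'(u),\qquad\gamma'(h)\,h_v=k_v(\alpha,\beta)\,\beta'(v). \tag{A.2}
$$
Since $u$ and $v$ vary separately, all values of the three derivatives are comparable. They cannot all vanish, so all are positive. ∎

**Proof of Theorem 2.** The quantile-of-quantile surfaces of the two cells are $q_0=h(Q_{U_0},Q_{V_0})$ and $q_1=m(h(Q_{U_1},Q_{V_1}))$, and they determine the law of the data. A map $\tilde m$ is therefore admissible exactly when
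$$\tilde m^{-1}(q_1(\tau_U,\tau_V))=q_0(\tilde\phi(\tau_U),\tilde\psi(\tau_V))$$
for some continuous strictly increasing $\tilde\phi,\tilde\psi:[0,1]\to[0,1]$. Equivalently, $\tilde m^{-1}=\gamma\circ m^{-1}$, where
$$
\gamma(h(u,v))=h(\alpha(u),\beta(v))\ \text{ on }R_1,\qquad(\alpha,\beta)(R_1)\subseteq R_0, \tag{A.3}
$$
and $\alpha,\beta,\gamma$ are continuous and strictly increasing.

*Part (i).* Call $h$ additive if $\Gamma(h)=A(u)+B(v)$ on $R_1$ for continuous strictly increasing $\Gamma,A,B$. By Lemma A.3, $(1/A',0,1/\Gamma')$ then solves (3.1). So an additive $h$ is scalable on $R_1$.

Suppose that (A.3) has infinitely many distinct solutions $z_j=(\alpha_j,\beta_j,\gamma_j)$. By Lemma A.3, all derivatives of $z_j$ are comparable to one number $\lambda_j$. These numbers are bounded because $R_0$ is bounded. Pass to a subsequence along which $\lambda_j$ converges and $z_j$ converges uniformly.

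If $\lambda_j\to0$, subtract from each component of $z_j$ its value at the left endpoint, and divide by $\lambda_j$. A further subsequence converges to increasing bi-Lipschitz maps $(A,B,\Gamma)$. A first-order expansion of (A.3) gives $\Gamma(h)=b_1A+b_2B$ with constants $b_1,b_2>0$. So $h$ is additive.

Otherwise the limit $z=(\alpha,\beta,\gamma)$ is strictly increasing and solves (A.3). Discard any term equal to $z$, and put $d_j=\|z_j-z\|$ and $(\xi_j,\eta_j,\theta_j)=(z_j-z)/d_j$. Then
$$\theta_j(h(u,v))=h_u(\alpha(u),\beta(v))\,\xi_j(u)+h_v(\alpha(u),\beta(v))\,\eta_j(v)+O(d_j).$$
By Lemma A.2 on $R_1$, $\xi_j$ and $\theta_j$ converge uniformly along a subsequence. The display shows that $\eta_j$ does too. The limit $(\xi,\eta,\theta)$ is continuous and has norm one. By (A.2), $(\xi/\alpha',\eta/\beta',\theta/\gamma')$ is a nonzero solution of (3.1).

If its third component is not identically zero, $h$ is scalable. If it is, write the solution as $(\xi,\eta,0)$. A zero of either $\xi$ or $\eta$ would force both to vanish identically, so we may take $\xi>0>\eta$. Then $\int du/\xi-\int dv/\eta$ is constant along the level curves of $h$, which are connected. So $h$ is again additive.

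*Part (ii).* By Lemma A.2 with $r=0$, the functions $\xi$ and $\theta$ in (3.1) are Lipschitz, and hence so is $\eta$. Let $\alpha_t,\beta_t,\gamma_t$ be the flows of $\xi,\eta,\theta$. For small $|t|$, $(\alpha_t,\beta_t)$ maps $R_1$ into $R_0$, and $h(\alpha_t(u),\beta_t(v))$ solves $\dot y=\theta(y)$. So the flows satisfy (A.3). The maps $\gamma_t$ are distinct because $\theta\not\equiv0$ on $h(R_1)$.

*Part (iii).* It suffices to extend a solution of (3.1) from $R_1$ to $R_0$. Put $\omega=\log(h_u/h_v)$. The solution is Lipschitz, as in part (ii). Differentiating (3.1) in each variable and eliminating $\theta'$ gives, almost everywhere,
$$
\xi'(u)-\eta'(v)+\xi(u)\,\omega_u+\eta(v)\,\omega_v=0. \tag{A.4}
$$
For almost every fixed $v$, this is a linear differential equation for $\xi$ with analytic coefficients. So $\xi$ extends analytically to the whole side of $R_0$, and likewise $\eta$. By analyticity, (A.4) holds on $R_0$. It says that $\xi h_u+\eta h_v$ is constant along the level curves of $h$, which is (3.1). ∎

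For the example $h=e^v+uv$, equation (A.4) reads $(e^v+u)(\xi'-\eta'+\eta/v)=\xi+\eta e^v$. Differentiating in $u$ gives $(e^v+u)\xi''=\eta'-\eta/v$, which forces $\xi''=0$ and $\eta\propto v$. Substituting back gives $\xi=\eta=0$, so $h$ is not scalable.

**Proof of Theorem 3.** For a sequence $(\alpha_j,\gamma_j)$, let $d_j$ be the left side of the inequality and $\varepsilon_j$ the Hausdorff distance on the right.

*Step 1: $\varepsilon_j\to0$ implies $d_j\to0$.* This step does not use Assumption 4.1. Fix $c\in\mathcal C$ and choose $\tilde c_j\in\mathcal C$ with $\|\gamma_j\circ c-\tilde c_j\circ\alpha_j\|\le\varepsilon_j$. The set $\gamma_j(J)$ lies within $\varepsilon_j$ of $J$. So every subsequence has a further subsequence along which $\gamma_j\to\gamma\in\mathcal M_L$ uniformly on $J$ and $\tilde c_j\to\tilde c\in\mathcal C$.

Then $\alpha_j$ converges uniformly to $\alpha=\tilde c^{-1}\circ\gamma\circ c$, which is continuous, strictly increasing and fixes both endpoints. In the limit, $\gamma\circ\mathcal C=\mathcal C\circ\alpha$, which also gives $\gamma(J)=J$. By Lemma A.1, both maps are the identity.

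*Step 2: linearization.* If the theorem is false, there is a sequence with $d_j>0$ and $\varepsilon_j/d_j\to0$. Since $d_j\le C+\varepsilon_j$, we get $\varepsilon_j\to0$, and so $d_j\to0$. Put $\xi_j=(\alpha_j-\mathrm{id})/d_j$ and $\theta_j=(\gamma_j-\mathrm{id})/d_j$.

For each $c\in\mathcal C$, choose $\tilde c\in\mathcal C$ with $\|\gamma_j\circ c-\tilde c\circ\alpha_j\|\le\varepsilon_j$. Then $\|\tilde c-c\|\le Cd_j$. By Assumption 4.1, the function $e=(\tilde c-c)/d_j$ is Lipschitz, uniformly in $j$ and $c$. Expanding $\tilde c\circ\alpha_j=c\circ\alpha_j+d_j\,e\circ\alpha_j$ gives
$$\theta_j(c(u))=c'(u)\,\xi_j(u)+e(u)+O(d_j+\varepsilon_j/d_j).$$
By Lemma A.2, a subsequence of $(\xi_j,\theta_j)$ converges uniformly to a Lipschitz pair $(\xi,\theta)$. It satisfies $\|\xi\|+\|\theta\|=1$, and $\xi$ vanishes at the endpoints of $\mathcal U$.

*Step 3: from approximate to exact symmetries.* Extend $\theta$ to a bounded $\Lambda$-Lipschitz function on $\mathbb R$. Let $A_t$ and $\Gamma_t$ be the flows of $\xi$ and $\theta$. The maps $\Phi_tf=\Gamma_t\circ f\circ A_{-t}$ form a one-parameter group on the continuous functions on $\mathcal U$, and $\Phi_t$ is $e^{\Lambda|t|}$-Lipschitz.

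We have $\|A_{d_j}-\alpha_j\|+\|\Gamma_{d_j}-\gamma_j\|_J=o(d_j)$. Therefore
$$d_H(\Phi_{d_j}\mathcal C,\mathcal C)=d_H(\Gamma_{d_j}\circ\mathcal C,\ \mathcal C\circ A_{d_j})=o(d_j).$$
Fix $t>0$ and let $N_j=\lfloor t/d_j\rfloor$. By the triangle inequality,
$$d_H(\Phi_{N_jd_j}\mathcal C,\mathcal C)\le N_j\,e^{\Lambda t}\,o(d_j)\to0.$$
Hence $\Phi_t\mathcal C=\mathcal C$, and $(A_t,\Gamma_t)$ is a symmetry. Since $A_t$ fixes the endpoints, Lemma A.1 shows that this symmetry is the identity for every $t>0$. So $\xi=0$ and $\theta=0$ on $J$, a contradiction. ∎

**Proof of Theorem 4.** The criterion at $(m,\phi)$ is at most $(1+L)\rho$. Hence
$$d_H(\mathcal Q_1,\ \hat m\circ\mathcal Q_0\circ\hat\phi)\le2(1+L)\rho+1/(nG).$$
Put $\gamma=\hat m^{-1}\circ m\in\mathcal M_{L^2}$ and $\alpha=Q_{U_0}\circ\hat\phi\circ F_{U_1}$. Then $d_H(\gamma\circ\mathcal C,\mathcal C\circ\alpha)$ is at most $L$ times this bound, and $\|\hat m-m\|_J\le L\|\gamma-\mathrm{id}\|_J$. Theorem 3 now gives the first claim in (ii), and Step 1 of its proof gives consistency whenever $\rho\to_p0$. It remains to bound $\rho$. Since $m$ is Lipschitz and preserves order, it is enough to consider cell 0.

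*Parts (i) and (ii).* By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, the sample quantile functions of $F_U(U_{ig})$ are within $O_p(\sqrt{\ell/n})$ of the identity in all groups at once. So
$$\max_g\|\hat Y_g-h(Q_U(\cdot),V_g)\|$$
is $o_p(1)$ by uniform continuity. Under (ii) it is $O_p(\sqrt{\ell/n})$, since $Q_U$ and $h(\cdot,v)$ are Lipschitz.

By compactness and full support, the sampled curves $h(\cdot,V_g)$ become dense in $\mathcal C$, which proves (i). Under (ii), the mass bound implies that $\mathcal C$ has an $r$-net of at most $Cr^{-p}$ points. The probability that some ball of this net contains no sampled curve is at most $Cr^{-p}\exp(-c_0Gr^p)$. This tends to zero when $r$ is a large multiple of $(\ell/G)^{1/p}$.

*Part (iii).* Assumption 4.1 holds here. Let $r$ be the claimed rate. The following two events have probability tending to one.

(a) Every group has $F_U(\min_iU_{ig})\le2\ell/n$. The failure probability is at most $Ge^{-2\ell}$.

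(b) Every subinterval of $\mathcal V$ of length $C(S+\ell)/G$ contains more than $2S$ of the $V_g$. This follows, for large $C$, from Chernoff's bound applied to a partition into at most $G$ intervals.

By (a), each sample minimum is within $C\ell/n$ of $h(\underline u,V_g)$. Sorting does not increase the maximum distance between two lists. So the group in position $j$ has $V_g$ within $C\ell/n$ of the $j$-th smallest $V$. By (b), the $V_g$ in a block are then within $Cr$ of one another, and every point of $\mathcal V$ is within $Cr$ of some $V_g$.

Condition on all the $V_g$ and on the value and index of each group's smallest $U$. These determine the blocks. The remaining $U_{ig}$ are independent, and by (a) their CDFs are within $2\ell/n$ of $F_U$. Apply Hoeffding's inequality at the $n$ quantiles $Q_U(j/n)$ in each of at most $G$ blocks. With probability tending to one, the empirical CDF of $U$ in every block is uniformly within $C(\sqrt{\ell/(nS)}+\ell/n)\le Cr$ of $F_U$.

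The outcome quantile function of each block is therefore within $Cr$ of $h(Q_U(\cdot),V_g)$ for every $g$ in the block. Hence $\rho=O_p(r)$. ∎
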